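# One Flip per Weight: A Sharp Lower Bound for Adaptive Dropout and Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression, adaptive dropout is dual to regularization, and the effective penalties of popular sparsification methods are nonconvex. We determine how many rounds of reweighting are needed to benefit from this nonconvexity when each round is solved exactly. Consider a random $k$-sparse signal in $\mathbb R^d$ and a noiseless Gaussian design with $k<n=o(k\log(d/k))$ samples, so that $\ell_0$ minimization succeeds and $\ell_1$ minimization fails. We prove that after $(1-\varepsilon)k$ rounds, the output of every strategy, even a randomized one with unlimited computation, is asymptotically orthogonal to the signal. In contrast, $k+1$ rounds with random, non-adaptive rates determine the signal exactly. It follows that on standardized data, approximating the variational dropout, hard concrete, LogSum or MCP objective to any constant factor takes $\Theta(d)$ rounds in the worst case.

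## 1 Introduction

Sparse models are commonly obtained by regularized empirical risk minimization (ERM),
$$\underset{w\in\mathbb R^d}{\text{minimize}}\quad \mathcal L(w)+\lambda\Omega(w).\tag{1}$$
LeJeune, Javadi and Baraniuk [1] showed that methods which adapt their dropout rates during training also have this form. For linear regression on standardized data, dropout with fixed rates is a weighted ridge problem, and updating the rates is the reweighting step of the "$\eta$-trick" for an effective penalty $\Omega$. The penalties they obtained for variational dropout [2], hard concrete masks [3] and magnitude pruning [4] are all nonconvex. They left open how fast such methods converge, how good their solutions are, and what the $\eta$-trick contributes in the nonconvex case.

Nonconvex penalties promise a large statistical gain. A $k$-sparse vector is the sparsest solution of just $k+1$ Gaussian measurements [5], whereas $\ell_1$ minimization needs on the order of $k\log(d/k)$ [6]. One might hope to strengthen the duality into a guarantee that a few well-chosen rate updates, each followed by training to convergence, collect this gain.

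We show that this is impossible, and we find the exact leading-order cost. Below a constant multiple of $k\log(d/k)$ samples, $(1-\varepsilon)k$ rounds yield essentially no correlation with the signal, while $k+1$ random rounds identify it. We then deduce that a number of rounds linear in $d$ is needed to approximate (1) for the nonconvex penalties above. For comparison, $\widetilde O(d^{1/3})$ reweighted solves approximate equality-constrained $\ell_1$ minimization to any fixed accuracy [7].

Earlier obstacles to nonconvex sparse regression include NP-hardness [8] and bad local minima on specially constructed designs [9]. The closest results for Gaussian designs concern the overlap gap property [10], low-degree polynomials [11], and first-order methods with a bounded number of iterations [12]. There are also lower bounds for adaptive matrix–vector products [13–15]. None of these covers a strategy that solves an adaptively chosen, arbitrarily ill-conditioned linear system at unit cost. We borrow the use of truncated likelihood ratios from [13] and sequential conditioning from [16]. The new difficulty is that a linear solve, unlike a product, does not leave the design conditionally Gaussian. It introduces a determinant, as in the Kac–Rice formula [17], which we control through its low degree along rank-one directions.

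For theorists, this gives a way to prove lower bounds against randomized algorithms that use exact solves. For those who design or use sparsity methods, it shows that a better effective penalty need not give a better solution within a limited number of rounds.

## 2 Background

**Notation.** The design $X\in\mathbb R^{n\times d}$ has columns $x_j$ and row space $\operatorname{row}X$, and $X_S$ consists of the columns indexed by $S$. The loss is $\mathcal L(w)=\frac1{2n}\|y-Xw\|^2$. Data are *standardized* if $X^\top X/n$ has unit diagonal. Unmarked norms are Euclidean or operator norms, $\Pi_U$ is the orthogonal projection onto $U$, and $\odot$ is the element-wise product. We write $\varphi_\sigma^U$ for the $\mathcal N(0,\sigma^2I)$ density on a subspace $U$.

### 2.1 Dropout Training as a Linear Solve

On standardized data, independent unbiased masks with second moments $\alpha_j^{-1}$ have expected loss
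$$\mathcal L(w)+\frac12\sum_j(\alpha_j^{-1}-1)w_j^2.\tag{2}$$
With $\alpha_j=\eta_j/(\eta_j+\lambda)$, this is the $w$-dependent part of the $\eta$-trick objective for the penalty $\Omega(w)=\inf_\eta\frac12\big(\sum_jw_j^2/\eta_j+f(\eta)\big)$ [1].

In a *reweighting round*, a strategy chooses $\alpha\in[0,1]^d$ and a center $v\in\mathbb R^d$. It receives the solution $w$ of
$$(1-\alpha)\odot(w-v)+\alpha\odot\nabla\mathcal L(w)=0,\tag{3}$$
together with $\mathcal L(w)$ and $\nabla\mathcal L(w)$. Taking $v=0$ minimizes (2), and binary $\alpha$ then prunes and retrains. Taking $\alpha=0$ evaluates the gradient at any point, such as a randomly masked weight vector.

### 2.2 General Rounds

Our lower bound allows more. In a *round of width $r$*, the strategy chooses arbitrary matrices $A_{il},B_{il}\in\mathbb R^{d\times d}$, vectors $v^i$, and $\mu\ge0$. It receives the solution $(w^i,u^i)_{i\le r}$ of
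$$\sum_{l=1}^rA_{il}w^l=v^i+\sum_{l=1}^rB_{il}X^\top u^l,\qquad Xw^i+\mu u^i=y,\qquad i=1,\dots,r,\tag{4}$$
and the vectors $X^\top u^i$. A reweighting round has width one, with $\mu=n$. The weighted interpolation step of iteratively reweighted least squares also has width one, with $\mu=0$.

A *strategy* may use randomness, and each of its choices may be any Borel function of $y$ and all earlier answers. It has no other access to $X$. Its systems must be nonsingular; otherwise it forfeits, and its outputs are set to zero or the empty set.

## 3 Adaptive Reweighting as Linear Measurement

Let $X$ have independent $\mathcal N(0,1)$ entries, and let $S$ be a uniformly random $k$-subset of $[d]$. Let $w^*$ have independent $\mathcal N(0,1/k)$ entries on $S$ and zeros elsewhere. Set
$$y=Xw^*+\sigma\zeta,\qquad \zeta\sim\mathcal N(0,I_n),\qquad 0\le\sigma\le1.\tag{5}$$
When $\sigma=0$, each round of width one supplies an exact linear measurement of the signal, namely $\langle X^\top u,w^*\rangle=\langle u,y\rangle$. It also supplies $d$ fitted weights, which could be far more informative. Our main result shows that, with few samples, they do not lower the number of rounds needed.

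**Theorem 1.** *For every $\varepsilon\in(0,1/4]$ and $r\ge1$ there is $c>0$ with the following property. Suppose that*
$$1/c\le k\le n\le c\,k\log(d/k).$$
*Let a strategy use $T\le(1-\varepsilon)k/r$ rounds of width $r$ on the model (5), and then output a vector $\widehat w$ and a set $\widehat S$ of at most $n$ features. With probability at least $1-\varepsilon$,*
$$|\langle\widehat w,w^*\rangle|\le\varepsilon\|\widehat w\|\|w^*\|\qquad\text{and}\qquad|\widehat S\cap S|\le\varepsilon k.$$

The proof is in Appendix A. It maintains two invariants: the signal stays far from the span of the fitted weights, and the measurements stay nondegenerate on $S$. While they hold, very rare events concerning $S$ remain rare, which in turn preserves the invariants for another round.

The leading constant is optimal for width one.

**Proposition 2.** *Let $\sigma=0$, $n\ge k+1$ and $d\ge2n$. Run $k+1$ reweighting rounds with $v=0$ and independent uniform $\alpha\in(0,1)^d$. Almost surely, the answers determine $w^*$.*

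*Proof.* Put $E=\operatorname{diag}(\alpha/(1-\alpha))$. The scaled residual is
$$u=(y-Xw)/n=(nI+XEX^\top)^{-1}y\ne0.$$
Both $X^\top u=-\nabla\mathcal L(w)$ and $\langle u,y\rangle=2\mathcal L(w)+\langle X^\top u,w\rangle$ are observed. Moreover,
$$\partial u/\partial E_{jj}=-(nI+XEX^\top)^{-1}x_j\langle x_j,u\rangle.$$
Almost surely every $n$ columns of $X$ are independent. Hence $u$ is orthogonal to at most $n-1$ columns, and the others span $\mathbb R^n$. Thus $\alpha\mapsto u$ is a submersion, and $u$ has a density given $(X,y)$.

We finish with the usual general position argument [5]. Let $N$ have the $k+1$ residuals as columns. For every $k$-set $S'\ne S$, the matrix $[X_{S'},y]$ has rank $k+1$, so $N^\top[X_{S'},y]$ is almost surely invertible. Therefore $N^\top Xw=N^\top y$ has no solution supported on $S'$. Since $N^\top X_S$ almost surely has rank $k$, its only $k$-sparse solution is $w^*$. ∎

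Thus, in this regime, the best adaptive rule saves only $o(k)$ rounds over random rates. The restriction on $n$ is also necessary, up to its constant. Once $n\ge Ck\log(ed/k)$, the design has the restricted isometry property with high probability [18], and iterative hard thresholding reaches relative error $2^{-T}$ in $T$ rounds on noiseless data [19].

## 4 Several Sparsity Methods and Their Round Complexity

Gaussian features are standardized only in expectation, whereas the identity between dropout and (2) requires exact standardization. We now use rounds of width two to obtain a lower bound under precisely the hypotheses of [1].

Call $\Omega(w)=\sum_j\omega(|w_j|)$ *slowly varying* if $\omega$ is finite, nondecreasing and not identically zero, with $\omega(0)=0$ and $\omega(2x)/\omega(x)\to1$ as $x\to\infty$. Examples include $\ell_0$, MCP, SCAD, and LogSum normalized to vanish at zero.

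**Corollary 3.** *There is an absolute constant $c>0$ with the following property. Let $\Omega$ be slowly varying, let $\lambda>0$, let $D$ be even, and let $1/c\le T\le cD$. For every randomized strategy that accesses the data only through $T$ reweighting rounds, there is a standardized data set with $D$ features on which, with probability at least $0.9$,*
$$\mathcal L(\widehat w)+\lambda\Omega(\widehat w)\ \ge\ c\log(D/T)\cdot\inf_w\big(\mathcal L(w)+\lambda\Omega(w)\big).$$

*Proof.* Let $c_1\le1$ be the constant of Theorem 1 for $r=2$ and $\varepsilon=0.01$. Set $d=D/2$, $k=4T$ and $n=\lfloor c_1k\log(d/k)\rfloor$. The theorem applies if $c$ is small enough. Draw $(X,y)$ from (5) with $\sigma=0$.

Almost surely, $y$ lies outside the column span of $X_F$ whenever $|F|<n$ and $S\not\subseteq F$. Choose $\rho>0$ so that all these distances are at least $\rho$ with probability $0.99$. With probability at least $0.98$ we also have $\|X\|\le3\sqrt d$ and $\|w^*\|\le2$. We work on these events.

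For $\kappa=1/(9d)$ and a scale $R>0$, define a loss on $\mathbb R^{2d}$ by
$$\widetilde{\mathcal L}(w,w')=\tfrac12\|w-w'\|^2+\kappa\langle Xw-Ry,\,Xw'-Ry\rangle.$$
Writing $m=(w+w')/2$ and $h=(w-w')/2$ gives
$$\widetilde{\mathcal L}=h^\top(2I-\kappa X^\top X)h+\kappa\|Xm-Ry\|^2\ \ge\ \tfrac\kappa2\|Xw-Ry\|^2.\tag{6}$$
So $\widetilde{\mathcal L}$ is a sum of squares of affine functions. Its Hessian has unit diagonal, so it is the loss of a standardized data set.

Put $(w,w')=R(w^1,w^2)$ and $u^i=y-Xw^i$. Then
$$\nabla\widetilde{\mathcal L}=R\big(w^1-w^2-\kappa X^\top u^2,\ \ w^2-w^1-\kappa X^\top u^1\big).$$
A reweighting round for $\widetilde{\mathcal L}$ can therefore be simulated by one round of width two for $(X,y)$.

Let $a=\rho/(6d)$. Let $F$ be the set of coordinates at which the first block $w$ of the output exceeds $aR$ in magnitude. Apply Theorem 1 with $\widehat S=F$ if $|F|<n$, and $\widehat S=\emptyset$ otherwise. Except with probability $0.01$, one of two cases holds:

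- $|F|\ge n$, and the penalty term is at least $\lambda n\,\omega(aR)$.
- $|F|<n$ and $S\not\subseteq F$. Then $\|Xw-Ry\|\ge R\rho-3daR=R\rho/2$, and (6) gives a loss of at least $\kappa\rho^2R^2/8$.

The point $(Rw^*,Rw^*)$ has objective at most $2\lambda k\,\omega(2R)$. Slow variation gives $\omega(aR)/\omega(2R)\to1$ and $R^2/\omega(2R)\to\infty$. For large $R$, the ratio is therefore at least $n/(3k)\ge c\log(D/T)$. This holds with probability above $0.9$ over the data and the strategy, and hence for some fixed data set. ∎

Every constant approximation factor thus requires a number of rounds proportional to $D$. This order is optimal, since $D+1$ evaluations of the loss and its gradient determine the entire loss.

### 4.1 Variational Dropout

The dual function is $f(\eta)=\int_0^{\eta/\lambda}F(\sqrt{t/2})/\sqrt{t/2}\,dt$, where $F$ is Dawson's integral [1]. Since $F(u)\sim1/(2u)$, we have $f(\eta)\sim\log\eta$. Consequently,
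$$\omega(x)=\inf_\eta\tfrac12\big(x^2/\eta+f(\eta)\big)\sim\log x.$$
For the upper bound take $\eta=x^2$, and for the lower bound consider separately $\eta$ below and above $x^2/\log^2x$. Corollary 3 therefore applies.

### 4.2 Hard Concrete Masks

These masks are unbiased masks acting on rescaled weights, and their dual function increases from $0$ to $2$ [1]. The effective penalty is nonzero, nondecreasing and bounded, so Corollary 3 applies here too.

### 4.3 Magnitude Pruning

The effective penalty is the indicator of $\{w:\|w\|_0\le k\}$. In the noiseless model with $n>k$, the unique minimizer of (1) is then $w^*$. In the regime of Theorem 1, every schedule of $(1-\varepsilon)k$ rounds of pruning, regrowth and retraining ends nearly orthogonal to this minimizer.

## 5 Discussion

The duality identifies which objective an adaptive dropout method optimizes. Our results show that, for the nonconvex penalties above, it cannot be extended to a constant-factor guarantee after a sublinear number of rounds. The obstruction requires no complexity assumption. It persists with memory, randomization, exact arithmetic and non-diagonal reweighting.

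The upper bounds count only rounds, and the decoder in Proposition 2 uses exhaustive search. Efficient methods may need many more rounds or fail altogether. We have not located the constant in the sample threshold, and we do not claim that the factor $\log(D/T)$ in Corollary 3 is optimal. It also remains open whether the sharp constant of Theorem 1 persists when the Gaussian columns themselves are normalized.

## A Appendix: Proof of Theorem 1

### A.1 General Strategy

Fix $\varepsilon$ and $r$, and write $H=k\log(d/k)$. It suffices to show that the conclusion fails with probability tending to zero along every sequence with $k\to\infty$ and $k\le n=o(H)$, uniformly over strategies and $\sigma$. Along such a sequence $d/k\to\infty$. Both $e^{O(n)}$ and every fixed power of $d$ are $e^{o(H)}$.

**Normal form.** We may assume that $\sigma>0$, that the strategy is deterministic, and that its systems are almost surely nonsingular and of the form
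$$w^i=v^i+\sum_lE_{il}X^\top u^l,\qquad u^i=y-Xw^i.\tag{7}$$

To see this, fix the random seed and encode $\widehat S$ by its indicator vector. By the Lusin and Tietze theorems, the finitely many maps defining the strategy can be replaced by continuous maps that agree with the original run outside an event of arbitrarily small probability. We keep $\mu\ge0$, and read off the output set as the $n$ largest entries of the corresponding vector.

Now replace $\sigma$ by $\max(\sigma,\delta)$, $\mu$ by $\mu+\delta$, and each $A_{ii}$ in round $t$ by $A_{ii}+\delta\chi_tI$, where the $\chi_t$ are independent and uniform on $[0,1]$. For all but finitely many $\chi_t$, both the block matrix $(A_{il})$ and the whole system are invertible. Inverting the former and rescaling $u^i$ gives (7).

As $\delta\to0$, the perturbed run converges to the original one wherever the maps agreed and the original systems were nonsingular. A violation of the theorem's conclusion then persists for all small $\delta$. Fatou's lemma, followed by fixing the $\chi_t$, completes the reduction.

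**Transcripts.** We reveal $y$ and $X^\top y$ at the outset. Let $\tau_t$ be the transcript after $t$ rounds. Let $W_t$ be the span of all $w^i$ received, and let $U_t$ be the span of $y$ and all $u^i$ received. Then
$$XW_t\subseteq U_t,\qquad \dim W_t,\ \dim U_t\le1+rT\le(1-\varepsilon/2)k.$$
The transcript determines $\Pi_{U_t}X$. For a subspace $U\subseteq\mathbb R^n$ with orthonormal basis matrix $O$, define
$$V(U)=\det\big(O^\top X_SX_S^\top O/k\big)^{1/2}.$$

Choose $\theta>0$ with $(2\theta/\varepsilon)^{1/4}+\theta\le\varepsilon$, and put $\gamma=\min(\theta/8,\varepsilon/180)$. Our invariant is the event
$$\mathcal G_t=\big\{\operatorname{dist}(w^*,W_t)\ge\tfrac12,\quad V(U_t)\ge e^{-\gamma H}\big\}.$$

**Typical data.** Put $\delta_0=(k/d)^{1/18}$. Call a subspace $U\subseteq\mathbb R^n$ *regular* if, for all $1\le s\le6$, all orthonormal $e_1,\dots,e_s\in U$ and all $\delta\ge\delta_0$,
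$$\tfrac1d\,\#\{j:\max_i|\langle e_i,x_j\rangle|\le\delta\}\le2\delta^s.\tag{8}$$
The sets in (8) have Gaussian measure at most $\delta^s$. They are intersections of at most twelve halfspaces, so they form a class of VC dimension $O(n)$. The VC inequality [18] bounds the expected uniform deviation of their empirical measures by $O(\sqrt{n/d})=o(\delta_0^6)$. Hence $\mathbb R^n$ is regular with probability tending to one.

Let $\mathcal T$ be the event that $\mathbb R^n$ is regular and
$$\tfrac34\le\|w^*\|\le\tfrac54,\qquad \|w^*\|_4^4\le\tfrac4k\|w^*\|^4,$$
$$\|y\|\le2\sqrt n,\qquad\|y-Xw^*\|\le2\sqrt n,\qquad\langle y,Xw^*\rangle\ge n/2.$$
By the law of large numbers, $\mathcal T$ has probability tending to one. On $\mathcal T$ we have $V(U_0)\ge\langle y,Xw^*\rangle/(\sqrt k\,\|y\|\|w^*\|)\ge1/5$, so $\mathcal G_0$ holds for large $k$.

Finally, let $P$ be the law (5). Let $Q$ have the same law of $(X,w^*)$, with $y\sim\mathcal N(0,I_n)$ drawn independently. Then
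$$\frac{dP}{dQ}=\frac{\varphi_\sigma(y-Xw^*)}{\varphi_1(y)}>0.\tag{9}$$

### A.2 The Posterior of the Design

The unrevealed part of the design is $Y=\Pi_{U_t^\perp}X$. It lies in the space of matrices with columns in $U_t^\perp$ and rows in $W_t^\perp$. Let $\mathbb E_0$ denote expectation under the standard Gaussian measure on this space.

**Lemma 4.** *Under $Q$ and given $\tau_t$, the matrix $Y$ has density $|J(Y)|$ with respect to this Gaussian measure, where $J$ is a polynomial depending on $\tau_t$. For fixed $Y$ and $p\in U_t^\perp$, the polynomial $b\mapsto J(Y+pb^\top)$ has degree at most $2rt$.*

*Proof.* For $t=0$ take $J=1$. Assume the claim at time $t$ and condition on $\tau_t$. Then $X$ ranges over an affine space $\mathcal A$, and the next system is fixed. Write it as $M(X)z=z_0$, where $z=(w^i,u^i)_{i\le r}$ and $M(X+\Delta)=M(X)+M_1(\Delta)$ with $M_1$ linear.

For directions $\Delta$ of $\mathcal A$, put $L_z\Delta=M_1(\Delta)z$. The answer $z(X)$ is a rational map with derivative
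$$Dz(X)=-M(X)^{-1}L_{z(X)}.$$
Its fibers are the affine spaces $\{X\in\mathcal A:M(X)z=z_0\}$, less the points where $M$ is singular. The rank of $Dz$ is constant on each fiber and is maximal on an open set of full measure. If that maximum is zero, $z$ is constant and conditioning on it has no effect.

Otherwise, consider a fiber of maximal rank. By the constant rank theorem, the range of $Dz$ equals a fixed subspace $N_z$ on an open piece of the fiber. The condition $M(X)N_z\subseteq\operatorname{range}L_z$ is affine in $X$, so it holds on the whole fiber. Thus $Dz$ has range $N_z$ throughout the fiber.

Let $O_1$ and $O_2$ be orthonormal basis matrices of $\operatorname{range}L_z$ and $N_z$, and put
$$j(X)=\det\big(O_1^\top M(X)O_2\big).$$
Along the fiber, the product of the nonzero singular values of $Dz$ is a constant divided by $|j(X)|$. By the coarea formula, conditioning on $z$ therefore restricts the old density to the fiber and multiplies it by $|j|$, up to normalization. Conditioning further on the linear functions $X^\top u^i$ only restricts this density to the affine space for time $t+1$.

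Finally, $M_1(pb^\top)z$ depends on $z$ only through the $2r$ numbers $\langle p,u^i\rangle$ and $\langle b,w^i\rangle$. So $M_1(pb^\top)$ is linear in $b$ and has rank at most $2r$. Hence $j(X+pb^\top)$ has degree at most $2r$ in $b$. ∎

We use three inequalities for a polynomial $g$ of degree at most $m$, with norms taken under a standard Gaussian measure. The first holds in any dimension. The other two are univariate, with $a>0$ arbitrary.
$$\|g\|_{L^2}\le3^m\|g\|_{L^1},\tag{10}$$
$$|g(0)|\le e^{O(m+1)}\,\frac1a\int_a^{2a}|g(s)|\,ds,\tag{11}$$
$$\sup_s\varphi_1(s)|g(s)|\le\sqrt{m+1}\;3^m\|g\|_{L^1}.\tag{12}$$

Inequality (10) follows from Hölder's inequality and the hypercontractive bound $\|g\|_{L^4}\le3^{m/2}\|g\|_{L^2}$ [20].

For (11), scale to $a=1$ and interpolate at the nodes $1+(i+x)/(m+1)$, $0\le i\le m$. Each Lagrange coefficient at zero has magnitude at most $2^m(m+1)^m/(i!(m-i)!)\le4^me^{m+1}$. Now average over $x\in[0,1]$.

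For (12), the supremum is at most $\int|(\varphi_1g)'|\le\|sg-g'\|_{L^2}$. The Hermite expansion bounds this by $\sqrt{m+1}\,\|g\|_{L^2}$, and (10) applies.

### A.3 Change of Measure

We need to control events that involve the row space of $X$ as well as the transcript, since the row space constrains the next answer.

**Lemma 5.** *For each transcript $\tau_t$ and subspace $R\subseteq\mathbb R^d$, let $\mathcal S(\tau_t,R)$ be a measurably chosen family of $k$-sets that increases with $R$. Suppose it contains at most a fraction $\beta$ of all $k$-sets whenever $\dim R\le n+2$. Then, for every $\nu>0$,*
$$P\Big(\mathcal T,\ \operatorname{dist}(w^*,W_t)\ge\tfrac12,\ V(U_t)\ge\nu,\ S\in\mathcal S(\tau_t,\operatorname{row}X)\Big)\le e^{O(n)}\frac{\sqrt\beta}{\nu}.$$

*Proof.* We evaluate the probability under $Q$ using (9). Fix $\tau_t$ and drop the subscript $t$. Under $Q$, the signal is independent of $(\tau,Y)$.

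The subspace $Z=X^\top U$ is known, and $\operatorname{row}X=Z+\operatorname{row}Y$. Let $a_1,a_2$ be independent standard Gaussian vectors in $W^\perp$, and define
$$I_S(Y)=\mathbf 1\{S\in\mathcal S(\tau,Z+\operatorname{row}Y)\},$$
$$\Phi_S(Y)=\Pr_{a_1,a_2}\big(S\in\mathcal S(\tau,Z+\operatorname{row}Y+\operatorname{span}(a_1,a_2))\big).$$
By assumption, $\mathbb E_S\Phi_S(Y)\le\beta$ for every $Y$.

Fix $w^*$ with $\varrho=\operatorname{dist}(w^*,W)\ge1/2$, and let $q=\Pi_{W^\perp}w^*/\varrho$. Write $Y=\xi q^\top+Y_1$ with $Y_1q=0$. Under $\mathbb E_0$, the components $\xi$ and $Y_1$ are independent standard Gaussians. We claim that for every fixed $\xi\in U^\perp$ with $\|\xi\|\le4\sqrt n$,
$$\mathbb E_{Y_1}\big[(I_S|J|)(\xi q^\top+Y_1)\big]\le e^{O(n)}\,\mathbb E_0\big[\sqrt{\Phi_S}\,|J|\big].\tag{13}$$

*Replacing one row.* Fix a unit vector $p\in U^\perp$. Write $Y_1=pa^\top+Y_2$, where $p^\top Y_2=0$ and $a$ is an independent standard Gaussian in $W^\perp\cap q^\perp$. Set
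$$Y(s,a)=(\xi+sp)q^\top+pa^\top+Y_2.$$
The matrix $Y'=(I-pp^\top)Y(s,a)$ does not depend on $(s,a)$. With $s_0=\langle p,\xi\rangle$, we have
$$\operatorname{row}Y(0,a)=\operatorname{row}Y'+\operatorname{span}(s_0q+a).$$

With probability $e^{-s_0^2/2}\ge e^{-8n}$, the pair $(\langle a_1,q\rangle,\langle a_2,q\rangle)$ has norm at least $|s_0|$. On that event we can choose a unit coefficient vector, depending only on this pair, for which the corresponding combination of $a_1,a_2$ has $q$-component $s_0$. That combination is distributed as $s_0q+a$. Since $\mathcal S$ is increasing,
$$\mathbb E_aI_S(Y(0,a))\le e^{8n}\Phi_S(Y').$$

The degree of $J(Y(s,a))$ in $(s,a)$ is at most $2rt\le2n$. Let $s$ be uniform on $[\sqrt n,2\sqrt n]$. Cauchy–Schwarz and (10) give the first line below. Inequality (11) and $\Phi_S(Y')\le\Phi_S(Y(s,a))$ give the second.
$$\begin{aligned}\mathbb E_a\big[(I_S|J|)(Y(0,a))\big]&\le e^{O(n)}\sqrt{\Phi_S(Y')}\ \mathbb E_a|J(Y(0,a))|\\&\le e^{O(n)}\,\mathbb E_{s,a}\big[(\sqrt{\Phi_S}\,|J|)(Y(s,a))\big].\end{aligned}$$

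*Averaging the direction.* Average first over $Y_2$, which restores the law of $Y_1$, and then over uniform unit $p\in U^\perp$. In polar coordinates, the density of $sp$ on $U^\perp$ is at most the reciprocal of the volume of the ball of radius $\sqrt n$, and hence at most one. Also $\|\xi+sp\|\le6\sqrt n$, and on that ball the standard Gaussian density is at least $e^{-O(n)}$. This proves (13).

*Integrating the likelihood.* On $\mathcal T$ we have $1/\varphi_1(y)\le e^{O(n)}$ and $\varrho\|\xi\|=\|\Pi_{U^\perp}(y-Xw^*)\|\le2\sqrt n$. The numerator of (9) factors as
$$\varphi_\sigma^U(y-\Pi_UXw^*)\ \varphi_\sigma^{U^\perp}(\varrho\xi).$$
The Gaussian density of $\xi$ is at most one, and $\int\varphi_\sigma^{U^\perp}(\varrho\xi)\,d\xi\le2^n$. By (13), the integral over $Y$ is therefore at most
$$e^{O(n)}\,\varphi_\sigma^U(y-\Pi_UXw^*)\ \mathbb E_0\big[\sqrt{\Phi_S}\,|J|\big].$$

Only the middle factor depends on the nonzero entries of $w^*$. Its average over them is a Gaussian density with covariance $O^\top X_SX_S^\top O/k+\sigma^2I$, so it is at most $1/V(U)\le1/\nu$. Since $\mathbb E_0|J|=1$, Jensen's inequality bounds the average of the last factor over $S$ by $\sqrt\beta$. Averaging over $\tau$ completes the proof. ∎

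### A.4 Two Rare Events

Say that a subspace $K\subseteq\mathbb R^d$ *exposes* $S$ if some unit $x\in K$ has $|x_j|>\theta/\sqrt k$ for more than $\theta k$ indices $j\in S$. Suppose $K$ does not expose $S$. Separating these indices from the rest of $S$ shows that
$$\|\Pi_Kh\|\le(\theta k)^{1/4}\|h\|_4+\theta\le\varepsilon\tag{14}$$
for every unit $h$ supported on $S$ with $\|h\|_4^4\le2/(\varepsilon k)$. On $\mathcal T$, this includes $h=w^*/\|w^*\|$.

**Lemma 6.** *A fixed subspace of dimension $O(n)$ exposes at most a fraction $e^{-4\gamma H+o(H)}$ of all $k$-sets.*

*Proof.* Take a $\sqrt{\theta^3/8}$-net of its unit sphere, of size $e^{O(n)}$. A unit vector differs from its nearest net point by $\theta/(2\sqrt k)$ or more in at most $\theta k/2$ coordinates. An exposed set therefore contains at least $\theta k/2$ coordinates at which a single net point exceeds $\theta/(2\sqrt k)$ in magnitude. Each net point has at most $4k/\theta^2$ such coordinates. The fraction of exposed sets is thus at most
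$$e^{O(n)}\,2^k\Big(\frac{4k}{\theta^2d}\Big)^{\theta k/2}=e^{-\theta H/2+o(H)}.\qquad∎$$

**Lemma 7.** *Fix $X$ and a regular subspace $U$ of dimension $m\le(1-\varepsilon/2)k$. At most a fraction $e^{-5\gamma H+o(H)}$ of all $k$-sets have $V(U)<e^{-\gamma H}$.*

*Proof.* Draw the elements $j$ of $S$ one at a time. Suppose the vectors accepted so far span a subspace of codimension $i\ge1$ in $U$. Let $\Delta\sqrt i$ be the distance from $\Pi_Ux_j$ to that subspace, and accept $\Pi_Ux_j$ if $\Delta\ge\delta_0$. Stop after $m$ acceptances.

Put $s=\min(i,6)$. From an orthonormal basis of the orthogonal complement in $U$, form $\lfloor i/s\rfloor\ge i/(2s)$ disjoint groups of size $s$. If $\Delta\le\delta$, the projection of $x_j$ onto at least half of these groups has norm at most $5\delta$. Sampling without replacement increases probabilities by at most a factor of two. Hence (8) and Markov's inequality give, conditionally on the earlier draws,
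$$\Pr(\Delta\le\delta)\le8(5\delta)^s\qquad(\delta\ge\delta_0).\tag{15}$$

Failing to accept $m$ vectors requires at least $\varepsilon k/2$ rejections. This has probability at most
$$2^k(40\delta_0)^{\varepsilon k/2}=e^{-\varepsilon H/36+o(H)}\le e^{-5\gamma H+o(H)}.$$
Otherwise, with products taken over accepted draws,
$$V(U)^2\ge\frac{m!}{k^m}\prod\Delta^2\ge e^{-k}\prod\Delta^2.$$
When $i\ge6$, (15) bounds the conditional expectation of $\Delta^{-5}\mathbf 1\{\Delta\ge\delta_0\}$ by a constant. There are at most five acceptances with $i<6$. Therefore $\mathbb E\prod\Delta^{-5}\le e^{O(k)}\delta_0^{-25}=e^{o(H)}$, and Markov's inequality finishes the proof. ∎

### A.5 One More Round

The transcript $\tau_t$ determines the next system (7). For a subspace $R\subseteq\mathbb R^d$, define
$$K_t(R)=W_t+\operatorname{span}(v^1,\dots,v^r)+\sum_{i,l}\big(E_{il}R+E_{il}^\top R\big).$$
This subspace increases with $R$ and has dimension $O(n)$ when $\dim R\le n+2$. Moreover, $W_{t+1}\subseteq K_t(\operatorname{row}X)$.

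**Lemma 8.** *The following holds outside an event of $P$-probability at most $e^{-\gamma H/(2r)+o(H)}$. If $\mathcal T$ and $\mathcal G_t$ hold and $K=K_t(\operatorname{row}X)$ does not expose $S$, then*
$$\operatorname{dist}(w^*,W_{t+1})\ge\tfrac12\qquad\text{and}\qquad V(U_{t+1})\ge e^{-2\gamma H}.$$

*Proof.* The first assertion follows from (14), $W_{t+1}\subseteq K$ and $\|w^*\|\ge3/4$. For the second, we show that the new volume is rarely much smaller than its derivatives, and then exhibit a large derivative.

*Bounding derivatives.* Condition on $(\tau_t,w^*)$. Fix orthonormal bases of $U_t^\perp$ and $(W_t+\mathbb Rw^*)^\perp$, and take $p$ from the first and $b$ from the second. The likelihood (9) is constant along $pb^\top$. By Lemma 4 and (12), the coordinate of $X$ in this direction has density at most $e^{O(n)}$ under $P$, given all the other coordinates.

Let $\Pi$ project $\mathbb R^S$ onto the orthogonal complement of $X_S^\top U_t$. For $I\subseteq[r]$, consider the exterior product
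$$G_I(X)=\bigwedge_{i\in I}\Pi X_S^\top u^i,\qquad G_\emptyset=1,$$
where the $u^i$ solve the next system. By Cramer's rule, each of its at most $k^r$ coordinates is a rational function of $X$ of degree $d^{O(1)}$.

A univariate rational function $g$ with $N$ complex zeros and poles satisfies $|g'|\le\Lambda|g|$ at every point at distance at least $N/\Lambda$ from them. So this inequality holds outside a set of length $2N^2/\Lambda$, and it holds everywhere if $g\equiv0$. Take $\Lambda=e^{\gamma H/(2r)}$ and apply a union bound over $I$, coordinates and basis directions. Outside an event of the stated probability,
$$\|\partial_{pb^\top}G_I\|\le\sqrt{nd}\,\Lambda\|G_I\|\tag{16}$$
simultaneously for all $I$ and all $p\perp U_t$, $b\perp W_t+\mathbb Rw^*$ of norm at most one.

*Finding a large derivative.* Add the vectors $u^i$ to $U_t$ one at a time, skipping those already in the span. Let $I$ index those added so far, and suppose $G_I\ne0$. Let $U'=U_t+\operatorname{span}(u^l:l\in I)$, and let $u^i\notin U'$ be next.

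The vectors in $\mathbb R^S$ orthogonal to both $X_S^\top U'$ and $w^*$ form a subspace of dimension at least $\varepsilon k-2\ge\varepsilon k/2$. An extreme point of its intersection with $[-1,1]^S$ has at least that many coordinates equal to $\pm1$. Normalizing it gives a unit vector $h$ in this subspace with $\|h\|_4^4\le\|h\|_\infty^2\le2/(\varepsilon k)$.

Apply (14) to $h$ and to $w^*/\|w^*\|$. For all $x\in K$ and $a\in\mathbb R$,
$$|\langle h,x+aw^*\rangle|\le\|x\|/4\le\|x+aw^*\|/\sqrt{15}.$$
Let $b$ be the projection of $h$ onto $(K+\mathbb Rw^*)^\perp$. It follows that
$$\operatorname{dist}(b_S,X_S^\top U')\ge\langle b,h\rangle=\|b\|^2\ge\tfrac12.$$

Let $p$ be the unit vector along $\Pi_{U'^\perp}u^i$. Since $b\perp K$, we have $\langle b,w^l\rangle=0$ and $XE_{lm}b=0$ for all $l,m$. Differentiating (7) along $pb^\top$ gives a nonsingular system, and substitution shows that its solution is
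$$\dot u^l=0,\qquad\dot w^l=\sum_mE_{lm}b\,\langle p,u^m\rangle.$$
The derivative of $X_S^\top u^l$ is therefore $b_S\langle p,u^l\rangle$, which vanishes for $l\in I$. Thus
$$\|\partial_{pb^\top}G_{I\cup\{i\}}\|\ge\tfrac12\|G_I\|\operatorname{dist}(u^i,U'),$$
whereas
$$\|G_{I\cup\{i\}}\|=\|G_I\|\operatorname{dist}(X_S^\top u^i,X_S^\top U').$$
By (16), $G_{I\cup\{i\}}\ne0$ and
$$\frac{V(U'+\mathbb Ru^i)}{V(U')}=\frac{\operatorname{dist}(X_S^\top u^i,X_S^\top U')}{\sqrt k\,\operatorname{dist}(u^i,U')}\ge\frac1{2\sqrt{knd}\,\Lambda}.$$
After at most $r$ additions, $V(U_{t+1})\ge e^{-3\gamma H/2-o(H)}\ge e^{-2\gamma H}$. ∎

### A.6 Completing the Induction

Suppose $\mathcal T$ and $\mathcal G_t$ hold. The event $\mathcal G_{t+1}$ can fail only in the following ways.

1. The subspace $K_t(\operatorname{row}X)$ exposes $S$. By Lemmas 5 and 6 with $\nu=e^{-\gamma H}$, this has probability at most $e^{-\gamma H+o(H)}$.

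2. The exceptional event of Lemma 8 occurs.

3. We have $\operatorname{dist}(w^*,W_{t+1})\ge1/2$ and $e^{-2\gamma H}\le V(U_{t+1})<e^{-\gamma H}$. Apply Lemma 5 at time $t+1$ with $\nu=e^{-2\gamma H}$. Use the family of sets with $V(U_{t+1})<e^{-\gamma H}$ if $U_{t+1}$ is regular, and the empty family otherwise. This family is determined by $\tau_{t+1}$. By Lemma 7, the probability is at most $e^{2\gamma H-5\gamma H/2+o(H)}$.

Summing over at most $k$ rounds shows that $P(\mathcal T\cap\mathcal G_T)\to1$.

Finally, consider the family of $k$-sets that are exposed by $\operatorname{span}(\widehat w)$ or that meet $\widehat S$ in more than $\varepsilon k$ elements. It is determined by $\tau_T$. By Lemma 6 and the bound $2^k(n/d)^{\varepsilon k}=e^{-\varepsilon H+o(H)}$, it contains at most a fraction $e^{-4\gamma H+o(H)}$ of all $k$-sets. Lemma 5 with $\nu=e^{-\gamma H}$ shows that $S$ lies outside this family with probability tending to one. In that case $|\widehat S\cap S|\le\varepsilon k$, and on $\mathcal T$ inequality (14) gives $|\langle\widehat w,w^*\rangle|\le\varepsilon\|\widehat w\|\|w^*\|$. This proves Theorem 1. ∎
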